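# Convergence and exact scaling laws for neural net-based classifiers without a margin

Claude

*Autonomous unpublished manuscript*

*Convergence et lois d'échelle exactes pour des classifieurs neuronaux sans marge*

**Abstract.** We study the gradient flow of the cross-entropy for ReLU networks of any depth and width, when the objects have a Lipschitz density on polyhedral classes. We prove an entropy–entropy dissipation inequality on a whole sublevel set of the loss. The loss therefore tends to zero along every trajectory that enters this set, with no margin or non-degeneracy assumption. When the classes touch, we find the asymptotics of all these trajectories. The loss is equivalent to a power of time multiplied by powers of iterated logarithms, and the exponents lie in a finite set of rationals that does not depend on the density. For finite training sets, possibly with a few wrong labels, we bound the training loss and the test error from a threshold that does not depend on the number of objects.

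**Résumé.** Nous étudions le flot de gradient de l'entropie croisée pour des réseaux ReLU quelconques, sur des classes polyédriques munies d'une densité lipschitzienne. Sous un seuil fixe, le coût tend vers zéro le long de toute trajectoire. Lorsque les classes se touchent, nous en donnons un équivalent exact.

## Version française abrégée

Lorsque deux classes se touchent, aucun classifieur n'a de marge strictement positive. Nous montrons pourtant que l'inégalité $|\alpha|\,|\nabla\bar L|\ge\kappa\bar L$ est vraie dès que le coût $\bar L$ est assez petit, puis nous établissons le résultat suivant.

**Théorème 0.1.** *Si les classes se touchent et si $\bar L(\alpha(0))\le\varepsilon_0$, alors*
$$\bar L(\alpha(t))\sim c\,t^{-\frac q{q+2}}\prod_{j=1}^J(\log_jt)^{\frac{2q_j}{q+2}},\qquad |\alpha(t)|^2\sim q(q+2)\,t\,\bar L(\alpha(t)),$$
*où $\log_j$ est le logarithme itéré, $q>0$, et $(q,q_1,\dots,q_J)$ appartient à une partie finie de $\mathbb Q^{J+1}$ indépendante de la densité.*

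## 1. Introduction

Berlyand and Jabin [3] considered a deep network trained on a finite set. They showed that if its parameters remain in a set of good classifiers, then the loss is $O(1/t)$ and the parameters grow at most logarithmically. They pointed out that their constants grow with the size of the training set. They also asked whether good classifiers attract the flow, what happens when a few objects are misclassified, and how the classifier performs on the set of all objects.

The finite case is now much better understood. Lyu and Li [17] found the sharp rates, Ji and Telgarsky [11] proved convergence in direction, and Cai et al. [6] treated non-homogeneous networks. These results require the loss on $n$ objects to fall below a threshold of order at most $1/n$, so that every object is already well classified. The stability of the accuracy is studied in [4], without rates in time.

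We work directly on the set of all objects. If two classes touch, no classifier has a positive margin, and the above arguments do not apply. We show that a small loss still forces convergence, determine the possible rates, and then return to finite training sets.

### 1.1. The network, the classes and the cost function

The network has $D$ layers:
$$X^0=s\in\mathbb R^N,\qquad Y^l=A^lX^{l-1}+c^l,\qquad X^l_j=\lambda^l_j(Y^l_j),\qquad l=1,\dots,D.$$
The entries of $A^l$ and $c^l$ are affine functions of the parameter $\alpha\in\mathbb R^\mu$. This covers fully connected and convolutional layers, with or without biases. Each activation $\lambda^l_j$ is linear on $\mathbb R_+$ and on $\mathbb R_-$, as are $y_+$, $|y|$ and $y$. We write $X=X^D\in\mathbb R^K$ and $p_i=e^{X_i}/\sum_je^{X_j}$.

The set of objects $S$ is a finite union of compact convex polytopes of a common dimension $d$, $1\le d\le N$, with disjoint relative interiors. Each polytope has a label, and the class $S_i$ is the union of those with label $i$. The classes *touch* if $S_i\cap S_j\ne\emptyset$ for some $i\ne j$. The objects have a law $\nu$ whose density $\rho$, with respect to $d$-dimensional volume, is positive and Lipschitz on each polytope. The label $i(s)$ is defined almost everywhere, and we set
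$$L(\alpha,s)=-\log p_{i(s)},\qquad \bar L(\alpha)=\int L(\alpha,s)\,d\nu(s),\qquad m(\alpha,s)=X_{i(s)}-\max_{j\ne i(s)}X_j.$$
The test error is $\operatorname{err}(\alpha)=\nu(m\le0)$.

Our results concern small values of $\bar L$. For any such classes, $\inf\bar L=0$ for large enough ReLU networks with biases and a linear last layer. Indeed, these networks represent all multiples of the piecewise affine functions $-\operatorname{dist}_\infty(\cdot,S_i)$, see [1].

### 1.2. The gradient flow

Let $\mathcal D(\alpha,s)$ be the convex hull of the gradients of $L(\cdot,s)$ given by backpropagation, where either slope may be used at a neuron with $Y^l_j=0$. Let $\bar{\mathcal D}(\alpha)$ be the set of $\nu$-integrals of measurable selections of $\mathcal D(\alpha,\cdot)$. A *solution* is a locally absolutely continuous curve such that
$$\dot\alpha(t)\in-\bar{\mathcal D}(\alpha(t))\quad\text{for a.e. }t\ge0.\tag{1}$$
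This includes the Clarke subgradient flow. Solutions exist locally by [2], and globally because $\frac d{dt}\bar L=-|\dot\alpha|^2$ (Lemma 2.2). We do not need uniqueness.

There is a general theory for $C^1$ losses that are definable in an o-minimal structure. Their gradient trajectories converge in direction [8], and a loss that starts close enough to its infimum converges to it [13]. Here $\bar L$ need be neither $C^1$ nor definable, since it is an integral against an arbitrary Lipschitz density.

As for rates, asymptotic calculations for a single softmax layer predict $\bar L\asymp t^{-1/3}$, due to a thin layer around the decision boundary [14,16]. In general, however, the slopes of a network may grow at different speeds on different parts of that boundary, and its linear regions may collapse. Such degenerations change the exponent, and our results include all of them.

### 1.3. Statement of the results

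**Theorem 1.** *There are $\varepsilon_0,\kappa>0$, depending only on the architecture and on the labelled distribution, such that*
$$|\alpha|\,|\xi|\ge\kappa\,\bar L(\alpha)\quad\text{for all }\xi\in\bar{\mathcal D}(\alpha),\quad\text{whenever }\bar L(\alpha)\le\varepsilon_0.\tag{2}$$
*Along every solution with $\bar L(\alpha(0))\le\varepsilon_0$, the quantity $|\alpha|^\kappa\bar L$ is nonincreasing, and $\bar L(\alpha(t))=O(t^{-\kappa/(\kappa+2)})$.*

Write $\log_1=\log$ and $\log_{j+1}=\log\circ\log_j$.

**Definition.** A *gauge* is a function, defined for large $r$, of the form
$$g(r)=r^{-q}\prod_{j=1}^J(\log_jr)^{q_j},\qquad q>0.$$
A solution *follows* $g$ if $\bar L(\alpha(t))/g(|\alpha(t)|)$ has a finite positive limit and, for some $c>0$,
$$\bar L(\alpha(t))\sim c\,t^{-\frac q{q+2}}\prod_{j=1}^J(\log_jt)^{\frac{2q_j}{q+2}},\qquad |\alpha(t)|^2\sim q(q+2)\,t\,\bar L(\alpha(t)).\tag{3}$$

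Our main result is the following.

**Theorem 2.** *Assume that the classes touch. There is a finite set $\mathcal G$ of gauges with rational exponents such that every solution with $\bar L(\alpha(0))\le\varepsilon_0$ follows a gauge in $\mathcal G$. The set $\mathcal G$ depends on the architecture and on the labelled polytopes, but not on $\rho$.*

The next theorem answers the question of attraction in this setting. It says that the flow attains, from an open set of initial data, the best relation between loss and norm that the architecture allows. Put $L_*(R)=\min_{|\alpha|\le R}\bar L(\alpha)$.

**Theorem 3.** *Assume that the classes touch and that $\inf\bar L=0$. Then $L_*\asymp g_*$ at infinity for some $g_*\in\mathcal G$. For every $B>1$ there is $R_B$ such that every solution with*
$$|\alpha(0)|\ge R_B,\qquad \bar L(\alpha(0))\le B\,L_*(|\alpha(0)|)\tag{4}$$
*follows $g_*$.*

Fractional values of $q$ and logarithmic factors both occur.

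**Corollary 4.** *In each of the following cases, the stated law holds for a nonempty open set of initial data.*

*(a) The entries are linear in $\alpha$, only the first layer may have biases, two classes meet in dimension $d-1$, and $\operatorname{err}(\theta)=0$ for some $\theta$. Then $\bar L\sim c\,t^{-D/(D+2)}$, and the open set contains $r\theta$ for all large $r$.*

*In (b) and (c), the network is linear and fully connected, with biases and widths at least $2$.*

*(b) The three classes are the lower half and the two upper quarters of $[-1,1]^2$. Then $\bar L\sim c\,t^{-D/(D+6)}$.*

*(c) The two classes are $[-1,1]\times[-1,0]$ and $\{|x|\le y\le1\}$. Then $\bar L\sim c\,t^{-D/(D+1)}(\log t)^{3/(D+1)}$.*

In (b), a single softmax layer thus has exponent $1/7$ instead of $1/3$.

Now let $\hat\nu$ be a finitely supported probability measure on $S\times\{1,\dots,K\}$, and let $\hat L$ be its cross-entropy. Define its discrepancy by
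$$\varepsilon=\sup_{Q,i}\,|\hat\nu(Q\times\{i\})-\nu(Q\cap S_i)|,$$
where $Q$ ranges over the relatively open simplices, of any dimension, contained in one of the polytopes. Suppose for instance that $\hat\nu$ consists of $n$ independent samples, of which a fraction $\varepsilon_1$ is relabelled arbitrarily. Then $\varepsilon\le\varepsilon_1+C\sqrt{\log n/n}$ with probability at least $1-1/n$, by [19].

**Theorem 5.** *There is $\kappa'>0$ such that the following holds for solutions of (1) with $\nu$ replaced by $\hat\nu$. All constants are independent of $\hat\nu$.*

*(i) If $|\alpha(0)|\le R$ and $\hat L(\alpha(0))\le\varepsilon_0/2$, then for all $t>0$*
$$\hat L(\alpha(t))+\operatorname{err}(\alpha(t))\le C_R\,(t^{-\kappa'}+\varepsilon^{\kappa'}).$$

*(ii) Under the assumptions of Theorem 3, fix $\alpha(0)$ satisfying (4). If $\varepsilon$ is small, then $\hat L\asymp g_*(|\alpha|)$ and $|\alpha|^2\asymp(1+t)\hat L$ for $0\le t\le\varepsilon^{-\kappa'}$.*

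**Remark 1.** The model for Theorem 2 is the work of Kurdyka, Mostowski and Parusiński [15]. They showed that an analytic function, along a gradient trajectory tending to a critical point, behaves like a rational power of the distance to that point. Grandjean [10] treated semialgebraic functions at infinity. Two ingredients replace analyticity here: a normal form for $\bar L$ (Lemma 2.3), and variations that act separately on different scales (Lemmas 2.4 and 2.5).

**Remark 2.** The constants $\varepsilon_0$ and $\kappa$ are not effective, and we do not prove that a random initialization reaches the threshold. Theorem 5 does not assert that the training loss tends to zero for fixed $n$. We do not know whether $\log_j$ with $j\ge2$ actually occurs in (3).

## 2. The proofs

We write $r=|\alpha|$ and $\theta=\alpha/r$. On $S$, the map $X$ and its Lipschitz constant in $s$ are $O((1+r)^D)$. Since $\bar L$ is positive and continuous, $\bar L\to0$ forces $r\to\infty$.

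If the classes touch, then
$$\bar L(\alpha)\ge c\,(1+r)^{-Dd}.\tag{5}$$
Indeed, let $s_0$ lie in two polytopes with labels $i\ne j$, named so that $X_i(s_0)\le X_j(s_0)$. Then $L\ge c$ on the part of the first polytope within distance $(1+r)^{-D}$ of $s_0$.

*Definable* means definable in the real exponential field, which is o-minimal [20]. We use definable choice, $C^1$ cell decomposition, and the fact that a definable function of one variable is eventually $C^1$ and monotone. These results also hold within the semialgebraic category, see [9].

### 2.1. A decomposition of the parameter space

**Lemma 2.1.** *The space $\mathbb R^\mu$ has a finite partition into semialgebraic $C^1$ manifolds, called cells. Each cell $\mathcal M$ carries finitely many relatively open $d$-simplices $\Delta(\alpha)$, whose vertices $v_0,\dots,v_d$ are $C^1$ semialgebraic functions of $\alpha\in\mathcal M$, such that:*

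- *the simplices are disjoint, each stays in one polytope, and their closures cover $S$;*
- *on $\Delta(\alpha)$, each $Y^l_j$ and each $X_i-X_j$ has a sign ($+$, $-$ or $0$) independent of $s$ and $\alpha$;*
- *the affine function $m|_\Delta$, extended to $\bar\Delta$, is smallest at $v_0$.*

**Proof.** Fix $\alpha$. Cut the polytopes by the zero sets of the $Y^1_j$. The $Y^2_j$ are affine on each piece, so we can cut again, and continue through all the layers. Finally, cut by the zero sets of the $X_i-X_j$ and triangulate the pieces.

The number of simplices is bounded independently of $\alpha$, so only finitely many lists of signs and containing polytopes occur. For each list, the required properties are a semialgebraic condition on $\alpha$ and the vertices. Semialgebraic choice and cell decomposition conclude the proof. □

The next lemma is a version of the projection formula of nonsmooth optimization, see [5].

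**Lemma 2.2.** *The restriction of $\bar L$ to a cell $\mathcal M$ is differentiable. Its gradient, denoted $\nabla\bar L(\alpha)$, is the orthogonal projection on $T_\alpha\mathcal M$ of any element of $\bar{\mathcal D}(\alpha)$.*

*Along any absolutely continuous curve, for a.e. $t$, the vector $\dot\alpha$ is tangent to the cell of $\alpha(t)$ and $\frac d{dt}\bar L=\nabla\bar L\cdot\dot\alpha$. In particular, solutions of (1) satisfy $\dot\alpha=-\nabla\bar L$ a.e.*

**Proof.** If $s\in\Delta(\alpha)$, then $s\in\Delta(\alpha')$ for all $\alpha'\in\mathcal M$ near $\alpha$. Freeze the slope of each neuron, choosing either slope when its sign is $0$. This gives a smooth function of the parameter which agrees with $L(\cdot,s)$ on $\mathcal M$ near $\alpha$. Its gradient is the corresponding backpropagation gradient. Hence every element of $\mathcal D(\alpha,s)$ projects to the gradient of $L(\cdot,s)|_{\mathcal M}$. Dominated convergence gives the first statement.

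The set of times spent in a given cell has at most countably many isolated points. At its other points, the derivatives of $\alpha$ and $\bar L\circ\alpha$, when they exist, can be computed along times in that set. This gives the second statement. □

From now on we put
$$U=-\,r\,\nabla\bar L/\bar L.$$

### 2.2. A normal form for the loss

**Lemma 2.3.** *On each cell there are $C^1$ semialgebraic functions $u_\Delta>0$ and $m_\Delta\ge0$, and a bounded $C^1$ semialgebraic map $b$, all independent of $\rho$, such that*
$$\bar L=\sum_\Delta\Psi_\Delta E_\Delta,\qquad E_\Delta=u_\Delta e^{-m_\Delta},$$
*where $C^{-1}\le\Psi_\Delta\le C$ and $|\Psi_\Delta(\alpha)-\Psi_\Delta(\alpha')|\le C|b(\alpha)-b(\alpha')|$.*

**Proof.** Fix a simplex $\Delta$ with label $i$, and use barycentric coordinates $s=\sum_{a=0}^d\beta_av_a$. For $j\ne i$ put $f_j=\max_{k\ne i}X_k-X_j$. These functions are affine and nonnegative on $\Delta$, one of them is identically zero, and
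$$L=\log\Big(1+e^{-m}\sum_{j\ne i}e^{-f_j}\Big).$$

*Case 1: $m\ge0$ on $\Delta$.* Set
$$m_\Delta=m(v_0),\quad w_a=\frac1{1+m(v_a)-m_\Delta},\quad \gamma_{j,a}=w_af_j(v_a),\quad \tau=e^{-m_\Delta},\quad u_\Delta=|\Delta|\prod_aw_a.$$
Let $z_a=\beta_a/w_a$ and $|z|=\sum_{a=0}^dz_a\ge1$. Then $m=m_\Delta+|z|-1$ and $f_j=\gamma_j\cdot z$. Thus $\int_\Delta L\,d\nu=\Psi_\Delta E_\Delta$, with
$$\Psi_\Delta=d!\int_\Omega\rho(s)\,\frac{\log(1+\tau H)}\tau\,dz_1\cdots dz_d,\qquad H=e^{1-|z|}\sum_{j\ne i}e^{-\gamma_j\cdot z},$$
where $\Omega=\{z\in\mathbb R_+^d:\ z_0=1-\sum_{a\ge1}w_az_a>0\}$.

We regard $\Psi_\Delta$ as a function of independent variables: $v_a$ in the polytope, $\tau,w_1,\dots,w_d\in(0,1]$, and $\gamma_{j,a}\ge0$ with one row $\gamma_j$ equal to zero. The integrand is comparable to $e^{-|z|}$, and $\Omega\supset(0,1/d)^d$. Hence $\Psi_\Delta\asymp1$. It is Lipschitz in the vertices because $\rho$ is. It is Lipschitz in $\tau$ because $\tau^{-1}\log(1+\tau H)=\int_0^H(1+\tau x)^{-1}dx$.

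To differentiate in $w_a$, use the variables $y_k=z_k/z_0$, $k\ge1$. They range over the fixed domain $\mathbb R_+^d$, and $dz=z_0^{d+1}dy$. At fixed $y$,
$$\partial_{w_a}z_k=-z_az_k\quad(0\le k\le d),\qquad \partial_{w_a}s=z_a(v_a-s).$$
Since $xe^{-x}$ is bounded on $\mathbb R_+$, we get $|\partial_{w_a}\Psi_\Delta|\le C\int_\Omega|z|^2e^{-|z|}dz\le C$.

Finally, we claim that
$$|\partial_{\gamma_{j,a}}\Psi_\Delta|\le C\int_\Omega z_ae^{-\gamma_{j,a}z_a}e^{-|z|}dz\le C(1+\gamma_{j,a})^{-2}.$$
The region $z_a\ge1/2$ contributes $O(e^{-\gamma_{j,a}/2})$. It therefore suffices that, under $e^{-|z|}dz$, the variable $z_a$ has a bounded density on $[0,1/2]$. This is clear for $a\ge1$. For $a=0$, let $w_k$ be the largest of $w_1,\dots,w_d$. If $z_0\le1/2$, then $|z|\ge1/(2w_k)$. Replacing the variable $z_k$ by $z_0$ bounds the density by $Cw_k^{-1}e^{-1/(4w_k)}\le C$.

So $\Psi_\Delta$ is Lipschitz in the bounded semialgebraic quantities $v_a$, $w_a$, $(1+m_\Delta)^{-1}$ and $(1+\gamma_{j,a})^{-1}$.

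*Case 2: $m<0$ on $\Delta$.* Set $f_i=|m|$, $w=(1+\sum_af_i(v_a))^{-1}$, $u_\Delta=|\Delta|/w$ and $m_\Delta=0$. Then
$$\Psi_\Delta=d!\int\rho(s)\Big(\sum_a\beta_a\,wf_i(v_a)+w\log\sum_{j=1}^Ke^{-\sum_a\beta_af_j(v_a)}\Big)d\beta.$$
We have $\Psi_\Delta\asymp1$, because $\max(|m|,\log2)\le L\le|m|+\log K$. The logarithm lies in $[0,\log K]$. Its derivative in $f_j(v_a)$ is at most $\beta_ae^{-\beta_af_j(v_a)}$ in absolute value, which has integral $O((1+f_j(v_a))^{-2})$. So $\Psi_\Delta$ is Lipschitz in $v_a$, $w$, $wf_i(v_a)$ and $(1+f_j(v_a))^{-1}$.

Let $b$ be the list of all these bounded quantities, over all simplices. □

Put $E=\sum_\Delta E_\Delta$, so that $E\asymp\bar L$. Taking difference quotients along a curve in the cell, we obtain
$$\Big|\nabla\bar L\cdot W-\sum_\Delta\Psi_\Delta\,dE_\Delta\cdot W\Big|\le CE\,|db\cdot W|,\qquad W\in T_\alpha\mathcal M.\tag{6}$$

### 2.3. The key bounds

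Fix a nonprincipal ultrafilter on $\mathbb N$. Let $\mathbb K$ be the real closed field of real sequences modulo this ultrafilter. In this subsection, functions act termwise on sequences, and $\lim$, $O$, $o$, $\asymp$ and "bounded" are understood along the ultrafilter. Any two positive elements then satisfy exactly one of $x=o(y)$, $x\asymp y$, $y=o(x)$.

The next lemma produces tangent vectors with prescribed logarithmic derivatives.

**Lemma 2.4.** *Let $\alpha$ be a sequence in a cell $\mathcal M$, and let $F_1,\dots,F_k$ be positive $C^1$ semialgebraic functions on $\mathcal M$. Let $\chi:\mathbb K\to\mathbb R$ be $\mathbb Q$-linear and zero on bounded elements. There are a sequence of vectors $W\in T_\alpha\mathcal M$ and $\eta=o(1)$ such that*
$$d\log F_i\cdot W=\chi(\log F_i(\alpha))+O(\eta),\qquad i=1,\dots,k.$$
*If $\ell>0$ is unbounded and $\chi$ vanishes on all elements that are $o(\ell)$, one can take $\eta=e^{-c\ell}$ for some real $c>0$.*

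**Proof.** The natural valuation of $\mathbb K$ sends $x$ to the class of $-\log|x|$ in the ordered group $\Lambda=\mathbb K/O(1)$. Its residue field is $\mathbb R$.

We use the following embedding theorem [12,18]. A real closed field containing $\mathbb R$ embeds, over $\mathbb R$ and preserving its natural valuation, into the real closed field $\mathbb H$ of series $\sum_{\gamma\in\Lambda}c_\gamma T^\gamma$ with real coefficients and well-ordered support.

Since $\chi$ is additive on $\Lambda$, the formula
$$\partial\sum c_\gamma T^\gamma=-\sum\chi(\gamma)\,c_\gamma T^\gamma$$
defines a derivation of $\mathbb H$ that vanishes on $\mathbb R$. Suppose that $F_i(\alpha)=\sum c_\gamma T^\gamma$ has valuation $\gamma_0$. Then
$$\eta_i:=\frac{\partial(F_i(\alpha))}{F_i(\alpha)}-\chi(\log F_i(\alpha))=-\frac{\sum\chi(\gamma-\gamma_0)\,c_\gamma T^\gamma}{F_i(\alpha)}.$$
So either $\eta_i=0$, or the valuation of $\eta_i$ is positive and is not in the kernel of $\chi$.

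Next, $\partial\alpha$ is tangent to $\mathcal M$ over $\mathbb H$, and $\partial(F_i(\alpha))=dF_i\cdot\partial\alpha$. To see this, choose a transcendence basis $x$ of $\mathbb R(\alpha)$ over $\mathbb R$. Then $\alpha=\psi(x)$ for a real semialgebraic map $\psi$ with values in $\mathcal M$. As $x$ lies in no proper real algebraic set, we may take $\psi$ to be $C^1$ on an open set. For each component $f$ of $\psi$ or of $F\circ\psi$, implicit differentiation of the minimal polynomial of $f(x)$ gives $\partial(f(x))=df\cdot\partial x$. This proves both assertions.

For $\alpha'\in\mathcal M$, let $\varphi(\alpha')$ be the distance from the fixed real vector $(\chi(\log F_i(\alpha)))_i$ to the image of $T_{\alpha'}\mathcal M$ under $d\log F$. This function is semialgebraic. By the Tarski–Seidenberg principle, $\varphi(\alpha)$ has the same value in $\mathbb K$ and in $\mathbb H$. The vector $\partial\alpha$ shows that $\varphi(\alpha)\le\sum|\eta_i|$. Hence $\varphi(\alpha)=o(1)$.

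Under the last assumption of the lemma, a positive element outside the kernel of $\chi$ is at least a positive real multiple of $\ell$. This gives $\varphi(\alpha)\le e^{-c\ell}$. In both cases, choose $W$ termwise to realize the distance $\varphi(\alpha)$. □

Let $J$ be the largest number of simplices carried by a cell.

**Lemma 2.5.** *Let $\alpha$ be a sequence in a cell, with $E=o(1)$. Suppose that, for some positive weights $\Psi_\Delta\asymp1$, some $A\ge0$ in $\mathbb K$ and some real $C$,*
$$\Big|\sum_\Delta\Psi_\Delta\,dE_\Delta\cdot W\Big|\le E\Big(A\frac{|W|}r+C|db\cdot W|\Big)\quad\text{for all }W\in T_\alpha\mathcal M.\tag{7}$$
*Put $\omega_\Delta=(1+m_\Delta)E_\Delta$. Then:*

*(i) $\sum_\Delta\omega_\Delta=O(AE)$.*

*(ii) If $A$ is bounded, then $E\asymp r^{-q}\prod_{j\le J}(\log_jr)^{q_j}$ for some rationals $q,q_j$.*

By (6), condition (7) always holds with the weights of Lemma 2.3 and $A=C|U|$.

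**Proof.** Put $y_\Delta=\log(1+m_\Delta)$. Apply Lemma 2.4 to $r$, to the $u_\Delta$ and $1+m_\Delta$, and to the coordinates of $\theta$ and $b$ shifted by a large constant. Then $db\cdot W=O(\eta)$ and $|W|/r\le|\chi(\log r)|+O(\eta)$. For every admissible $\chi$, condition (7) therefore gives
$$\Big|\sum_\Delta\Psi_\Delta\big(\chi(\log u_\Delta)E_\Delta-\chi(y_\Delta)\,\omega_\Delta\big)\Big|\le AE\big(|\chi(\log r)|+O(\eta)\big)+O\Big(\eta\sum_\Delta\omega_\Delta\Big).\tag{8}$$

*Proof of (i).* Associate with $\Delta$ the element $-\log u_\Delta$ if $m_\Delta$ is bounded, and the element $y_\Delta$ otherwise. All these elements are positive and unbounded, so no nontrivial nonnegative rational combination of them is bounded. By separation in their finite-dimensional span modulo bounded elements, some $\chi$ is positive on all of them.

If $m_\Delta$ is bounded, then $\chi(y_\Delta)=0$ and $E_\Delta\asymp\omega_\Delta$. Otherwise $E_\Delta=o(\omega_\Delta)$. In both cases the term of index $\Delta$ in (8) is at most $-c\,\omega_\Delta$. This proves (i).

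*Proof of (ii).* We now have $\omega_\Delta=O(E)$ for all $\Delta$. The right side of (8) is thus $O(\eta E)$ whenever $\chi(\log r)=0$.

*Step 1.* Let $I$ be the set of $\Delta$ such that $m_\Delta$ is unbounded and $\omega_\Delta\asymp E$. We claim that
$$\log E\in\mathbb Q\log r+\sum_{\Delta\in I}\mathbb Q\,y_\Delta+O(1).\tag{9}$$
If not, choose $\chi$ with $\chi(\log E)=1$ that vanishes on $\log r$ and on the $y_\Delta$, $\Delta\in I$. Every term $\chi(y_\Delta)\omega_\Delta$ is then $o(E)$. If $E_\Delta\asymp E$, then $m_\Delta$ is bounded, so $\chi(\log u_\Delta)=1$. The other $E_\Delta$ are $o(E)$. The left side of (8) is thus comparable to $E$, while the right side is $o(E)$. This proves (9).

*Step 2.* Call $\Delta$ *active* if $m_\Delta$ is unbounded and $E/E_\Delta=O(m_\Delta^2)$. Let $n(\Delta)\le J$ be the number of $\Delta'$ with $m_{\Delta'}\ge m_\Delta$. We claim that for every active $\Delta$ there is $j$ such that
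$$1\le j\le n(\Delta),\qquad m_\Delta=O(\log_jr),\qquad \log_jr=O(E/E_\Delta).\tag{10}$$

Suppose not. Among the active simplices for which (10) fails, choose $\Delta_*$ with $\ell=m_{\Delta_*}$ largest. Write $E_*=E_{\Delta_*}$ and $n_*=n(\Delta_*)$. Since $\ell=O(E/E_*)$, none of $\log_1r,\dots,\log_{n_*}r$ is comparable to $\ell$. Those that are not $O(\ell)$ have distinct orders of magnitude, so they are linearly independent modulo $O(\ell)$. We can therefore choose $\chi$ such that
$$\chi(x)=\lim x/\ell\quad\text{if }x=O(\ell),\qquad \chi(\log_jr)=0\quad\text{for }1\le j\le n_*.$$
For this choice $\eta=e^{-c\ell}$. We examine the terms of (8) that are not $o(E_*)$.

First, if $E_*=O(\omega_\Delta)$, then $\chi(y_\Delta)=0$. This is clear if $y_\Delta=o(\ell)$. Otherwise $m_\Delta\ge e^{c\ell}$ and $E/E_\Delta=O(m_\Delta\ell^2)$, so $\Delta$ is active. By the choice of $\Delta_*$, it satisfies (10) with some $j<n_*$. Hence $y_\Delta=\log_{j+1}r+O(\log\ell)$, and again $\chi(y_\Delta)=0$. This applies to every $\Delta\in I$, so (9) gives $\chi(\log E)=0$.

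Second, if $E_*=O(E_\Delta)$, then $m_\Delta=O(\ell)$. Otherwise $\Delta$ is active and satisfies (10), and the same $j$ works for $\Delta_*$. Moreover, $\log u_\Delta=\log E+m_\Delta+O(\log\ell)$. It follows that $\chi(\log u_\Delta)=\lim m_\Delta/\ell\ge0$, with the value $1$ for $\Delta=\Delta_*$.

The left side of (8) is therefore at least $cE_*\ge c'E/\ell^2$, while the right side is $O(e^{-c\ell}E)$. This contradiction proves (10).

Every $\Delta\in I$ is active, with $E/E_\Delta\asymp m_\Delta$. By (10), $m_\Delta\asymp\log_jr$ for some $j\le J$. Inserting this in (9) proves (ii). □

We can now define $\mathcal G$. It consists of the gauges $g$, with $J$ logarithms, that have the following property. There are a cell, a constant $C$, and points of that cell of arbitrarily large norm, at which $C^{-1}\le E/g(r)\le C$ and (7) holds with $A=C$ and some weights in $[C^{-1},C]$.

This condition does not involve $\rho$, and the set of exponents $(q,q_1,\dots,q_J)$ satisfying it is definable. Products of this form with different exponents are not comparable along any sequence $r\to\infty$. By Lemma 2.5(ii), the set is therefore contained in $\mathbb Q^{J+1}$. A countable definable set is finite, so $\mathcal G$ is finite.

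### 2.4. Proof of Theorem 1

We claim that $|U|\ge\kappa$ on $\{\bar L\le\varepsilon_0\}$ for some $\varepsilon_0,\kappa>0$. Otherwise some cell contains a sequence with $\bar L\to0$ and $|U|\to0$. Lemma 2.5(i) then gives $E\le\sum\omega_\Delta=o(E)$, which is absurd. By Lemma 2.2, the claim implies (2). We decrease $\varepsilon_0\le1$ so that $r\ge1$ on this sublevel set.

The integration follows [3, Section 2.3]. Along a solution,
$$\frac d{dt}\bar L=-|\dot\alpha|^2\le-\kappa\,\bar L\,\frac{|\dot r|}r,$$
so $r^\kappa\bar L$ is nonincreasing. Hence $\frac d{dt}\bar L\le-\kappa^2\bar L^2/r^2\le-c\,\bar L^{2+2/\kappa}$, which gives the stated rate. □

### 2.5. An almost monotone quantity

Fix a gauge $g$ and $B>1$. Put $G=\bar L/g(r)$ and $\tilde q(r)=-rg'(r)/g(r)$, so that $\tilde q\to q$. The next lemma is an approximate Euler identity. Its proof adapts the curve selection argument used for asymptotic critical values [7].

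**Lemma 2.6.** *There is a nonincreasing function $h\ge0$ with $\int^\infty h(r)\,dr/r<\infty$ such that*
$$|\theta\cdot U-\tilde q(r)|\le h(r)\,(1+|U|)$$
*whenever $r$ is large and $B^{-1}\le G\le B$.*

**Proof.** It suffices to treat one cell. The points in question lie in a definable set $\mathcal N=\{\alpha\in\mathcal M:\ r\ge C,\ E\le Cg(r)\}$. On this set the definable map $f=(\theta,b,(E_\Delta/g(r))_\Delta)$ is bounded. Define
$$\varphi(\alpha)=\min\big(1,\ \inf\{|df\cdot W|:\ W\in T_\alpha\mathcal M,\ \alpha\cdot W=r^2\}\big).$$
Let $h_0(r)$ be the supremum of $\varphi$ on $\mathcal N\cap\{|\alpha|=r\}$, or $0$ if that set is empty.

Unless $h_0$ is eventually zero, there is a definable curve $\alpha(r)\in\mathcal N$ with $|\alpha(r)|=r$ and $\varphi(\alpha(r))\ge h_0(r)/2$ for large $r$. Testing with $W=r\alpha'(r)$ gives
$$h_0(r)\le2r\,\Big|\frac d{dr}f(\alpha(r))\Big|.$$
Each coordinate of $f(\alpha(r))$ is bounded and eventually monotone, so $\int^\infty h_0\,dr/r<\infty$. Being definable, $h_0$ is then eventually nonincreasing, with limit $0$.

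Put $h_1=h_0+1/r$. At every point of $\mathcal N$ of large norm, there is a tangent vector $W$ with $\alpha\cdot W=r^2$ and $|df\cdot W|\le h_1$. Written out, this gives
$$|W-\alpha|\le h_1r,\qquad |db\cdot W|\le h_1,\qquad |dE_\Delta\cdot W+\tilde qE_\Delta|\le h_1g.$$
By (6) and $g\le B\bar L$, we obtain $|\nabla\bar L\cdot W+\tilde q\bar L|\le Ch_1\bar L$. Replacing $W$ by $\alpha$ costs at most $h_1|U|\bar L$. Take $h=Ch_1$. □

To cover finite training sets as well, we consider absolutely continuous curves that satisfy
$$\dot\alpha=\frac{\bar L}r\,(U+Z).\tag{11}$$
Solutions of (1) have $Z=0$. In the time variable $d\sigma=\bar L\,dt/r^2$, Lemma 2.2 gives
$$\frac{d\log\bar L}{d\sigma}=-U\cdot(U+Z),\qquad \frac{d\log r}{d\sigma}=\theta\cdot(U+Z).\tag{12}$$

**Lemma 2.7.** *Suppose that (11) and $B^{-1}\le G\le B$ hold on $[t_1,t_2]$. Suppose also that $\bar L(\alpha(t_1))$, $\sup|Z|$ and $\int|Z|^2d\sigma$ are at most $\delta$. Put $\Phi(r)=r^2/g(r)$. Then*
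$$\log G(t_2)\le\log G(t_1)+o(1),\tag{13}$$
$$(1+o(1))\,\Phi(r(t_2))=\Phi(r(t_1))+q(q+2)\int_{t_1}^{t_2}G\,dt,\tag{14}$$
*where $o(1)$ tends to $0$ with $\delta$, uniformly in the curve and in the interval.*

**Proof.** Take $\delta<\min(\varepsilon_0,\kappa/2)$. Then $\bar L$ decreases, $|U|\ge\kappa$, and $|U|^2d\sigma\le-2\,d\log\bar L$. Define the increasing function $\varrho(t)$ by $g(\varrho)=\bar L$. Since $\tilde q\to q>0$, we have
$$\varrho\asymp r,\qquad \kappa^2d\sigma\le|U|^2d\sigma\le C\,d\varrho/\varrho.\tag{15}$$

Let $V=U-\tilde q\theta$. By (12), Lemma 2.6 and Young's inequality,
$$\frac{d\log G}{d\sigma}=-|V|^2-\tilde q\,\theta\cdot V-V\cdot Z\le Ch(r)+|Z|^2.$$
By (15), $\int h(r)\,d\sigma\le C\int_{\varrho(t_1)}^\infty h(\varrho/C)\,d\varrho/\varrho=o(1)$. This proves (13).

Using Lemma 2.6 and $|U|\ge\kappa$ again,
$$\frac d{dt}\Phi(r)=(2+\tilde q)\,G\;\theta\cdot(U+Z)=q(q+2)\,G+o(1)\,|U|^2.$$
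Since $dt=\Phi(r)\,d\sigma/G$, (15) gives
$$\int_{t_1}^{t_2}|U|^2dt\le C\int_{\varrho(t_1)}^{\varrho(t_2)}\Phi(\varrho)\,\frac{d\varrho}\varrho\le C\,\Phi(r(t_2)).$$
This proves (14). □

**Lemma 2.8.** *Consider a solution of (1) with $\bar L\to0$. If $G$ stays between two positive constants along some sequence of times tending to infinity, then the solution follows $g$.*

**Proof.** Suppose that $\liminf G<x<y<\limsup G$. Then there are arbitrarily late intervals on which $G$ goes from $x$ to $y$ while staying in $[x,y]$. This contradicts (13). So $G$ has a limit $G_\infty$, which is finite and positive by assumption.

In (14), let first $t_2$ and then $t_1$ tend to infinity. We get $\Phi(r(t))\sim q(q+2)G_\infty t$, which is the second relation in (3). It also gives $\log r\sim(\log t)/(q+2)$. Substituting into $\bar L\sim G_\infty g(r)$ gives the first relation. □

### 2.6. The end of the proofs of Theorems 2 and 3

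**Proof of Theorem 2.** By Theorem 1, $\bar L\to0$. If $|U(\alpha(t))|$ tended to infinity, (12) would give $\log r=o(\log(1/\bar L))$, contradicting (5). So $|U|$ is bounded along some times $t_k\to\infty$, and we may assume that all $\alpha(t_k)$ lie in one cell.

By Lemma 2.5(ii), along a subsequence, $\bar L\asymp g(r)$ with $g=r^{-q}\prod_j(\log_jr)^{q_j}$. Since $r^\kappa\bar L$ is bounded, $q\ge\kappa>0$. Thus $g\in\mathcal G$, and Lemma 2.8 applies. □

**Proof of Theorem 3.** Let $\alpha_\tau$ minimize $\bar L+|\alpha|^2/\tau$, and let $M(\tau)$ be the minimum value. Then $M(\tau)\to0$ as $\tau\to\infty$, and $\bar L(\alpha_\tau)=L_*(|\alpha_\tau|)$. Minimality within the cell gives $|U|\le2r^2/(\tau\bar L)$ at $\alpha_\tau$.

Suppose that this upper bound tends to infinity. Testing with $\alpha_\tau$ gives $M(2\tau)\le(\frac12+o(1))M(\tau)$, hence $M(\tau)\le\tau^{-1+o(1)}$. Then $\bar L(\alpha_\tau)\le\tau^{-1+o(1)}$ and $|\alpha_\tau|\le\tau^{o(1)}$, which contradicts (5).

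So Lemma 2.5(ii) applies to a sequence of minimizers. It gives $L_*\asymp g_*$ along a sequence of radii, where $g_*=r^{-q}\prod_j(\log_jr)^{q_j}$. Theorem 1 implies $L_*(R)=O(R^{-\kappa})$, so $q>0$ and $g_*\in\mathcal G$. Moreover, $L_*(R)/g_*(R)$ is comparable to $\inf_{|\alpha|\le R}E/g_*(R)$, which is definable and so eventually monotone. Hence $L_*\asymp g_*$ for all large radii.

Now take $g=g_*$. We have $G\ge c>0$ at all points of large norm, and (4) gives $G(0)\le B'$, with $B'$ depending only on $B$. Choose $\delta$ so that the errors in Lemma 2.7, for the range $c\le G\le2B'$, are at most $1/2$. Then choose $R_B$ so that (4) implies $\bar L(\alpha(0))\le\delta$. By (13), $G$ never reaches $2B'$. Lemma 2.8 concludes the proof. □

### 2.7. Finite training sets: proof of Theorem 5

For a fixed object, each $t\mapsto Y^l_j$ has derivative zero a.e. on its zero set. The chain rule therefore holds a.e. for any choice of slopes, and $\frac d{dt}\hat L=-|\dot\alpha|^2$.

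We first compare $\hat\nu$ with $\nu$ at a point with $r\ge1$. The simplices of Lemma 2.1, each with its label, carry all but $C\varepsilon$ of the mass of $\hat\nu$. Since $m$ has a constant sign on each of them,
$$\operatorname{err}\le\hat L/\log2+C\varepsilon.\tag{16}$$

On a simplex $\Delta$ with label $i$, the derivative of $L$ along a tangent vector $W$ is $\sum_j(p_j-\delta_{ij})\,dX_j\cdot W$. The factor $dX_j\cdot W$ is affine in $s$ and is $O(r^{D-1}|W|)$. It is thus a superposition of indicators of half-spaces, with total weight $O(r^{D-1}|W|)$. The factor $p_j$ is the probability that the $j$th logit is the largest after independent Gumbel variables are added to the logits. It is thus an average of indicators of intersections of $K-1$ half-spaces.

The intersection of $\Delta$ with $K$ half-spaces is a disjoint union of a bounded number of relatively open simplices. The integrals of this derivative under $\hat\nu$ and $\nu$ therefore differ by at most $C\varepsilon r^{D-1}|W|$. The same argument applies to
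$$L=\log K+\int_0^1\sum_j\big(p_j(xX)-\delta_{ij}\big)X_j\,dx.$$
Since $\dot\alpha$ is a.e. tangent to the cell, the training flow satisfies (11), with
$$|Z|\le\zeta,\qquad |\hat L-\bar L|\le\zeta\bar L,\qquad \zeta:=C\varepsilon r^D/\bar L.\tag{17}$$

*Proof of (i).* We may assume that $\varepsilon$ is small in terms of $R$, since the left side of the estimate is bounded. Then initially $\bar L<\varepsilon_0$ and $\zeta<\kappa/2$. Let $t_*\le\infty$ be the first time at which $\zeta=\kappa/2$. Before $t_*$, (12) gives
$$\frac{d\log\bar L}{d\sigma}\le-\frac{|U|^2}2,\qquad \Big|\frac{d\log r}{d\sigma}\Big|\le\frac32|U|,\qquad |U|\ge\kappa.$$
So $r^{\kappa/3}\bar L$ is nonincreasing. As in Section 2.4, we obtain $\hat L\le C\bar L\le C_R\,t^{-\kappa/(\kappa+6)}$ up to time $t_*$.

If $t_*<\infty$, then at that time $\bar L\le C\varepsilon r^D\le C_R\,\varepsilon\bar L^{-3D/\kappa}$. Hence $\hat L\le C_R\,\varepsilon^{\kappa/(\kappa+3D)}$ at $t_*$, and at all later times because $\hat L$ is nonincreasing. Together with (16), this proves (i).

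*Proof of (ii).* The energy identity gives $r\le r(0)+C\sqrt t$. Decrease $\kappa'$ so that $\kappa'\le1/(2D(d+1))$. For $t\le\varepsilon^{-\kappa'}$, (5) and (17) give $\zeta\le C\varepsilon^{3/4}$ and $\int|Z|^2d\sigma\le C\varepsilon$.

For small $\varepsilon$, Lemma 2.7 thus applies with the $\delta$ chosen in the proof of Theorem 3. From (13) we get $c\le G\le2B'$, and from (14) we get $\Phi(r)\asymp1+t$. Finally, $\hat L\asymp\bar L$ by (17). □

### 2.8. Proof of Corollary 4

By Theorem 3, it suffices to find the order of $L_*$.

(a) Summing the argument for (5) over disjoint balls centred on the common face gives $L_*(R)\ge cR^{-D}$. On each simplex for $\theta$, the function $m(\theta,\cdot)$ is affine and positive. By homogeneity,
$$\bar L(r\theta)\le K\int e^{-r^Dm(\theta,s)}\,d\nu\le Cr^{-D}.$$
So $g_*=r^{-D}$, and (4) holds near $r\theta$ for a fixed $B$ and all large $r$.

In (b) and (c), if $|\alpha|\le R$, the differences $X_i-X_j$ are affine with coefficients at most $\beta=CR^D$. The classifiers that we use for the upper bounds are realized with $|\alpha|=O(R)$.

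(b) For real $w$ and $a$,
$$\int_{-1}^1\log\big(1+e^{-\operatorname{sgn}(z)(wz+a)}\big)\,dz\ge c\,\frac{1+a^2}{1+|w|+|a|}.$$
To see this, integrate on the side where $a\operatorname{sgn}z\le0$, over $|z|\le(1+|a|)/(2+2|w|+2|a|)$.

Let $S_1$ be the lower half and $S_2$ the upper right quarter, and put $\gamma=|\partial_x(X_2-X_3)|$. On vertical lines, the inequality gives
$$\bar L\ge\frac c\beta\Big(\int_0^1(X_2-X_1)^2(x,0)\,dx+\int_{-1}^0(X_3-X_1)^2(x,0)\,dx\Big)\ge c'\,\frac{\gamma^2}\beta.$$
On horizontal lines in the upper half, it gives $\bar L\ge c/(1+\gamma)$. Hence $\bar L\ge c\beta^{-1/3}$.

Conversely, the classifier $X=(-\beta y,\gamma x,-\gamma x)$ with $\gamma=\beta^{1/3}$ has loss $O(1/\gamma+\gamma^2/\beta)=O(\beta^{-1/3})$. So $g_*=r^{-D/3}$.

(c) Let $S_2$ be the triangle, $f=X_2-X_1$, and $a=\max(0,-f(0,0))$. We have $f\ge-a$ on half of the top edge of the rectangle. The layer of thickness $1/\beta$ below that half contributes at least $ce^{-a}/\beta$ to the loss. The part of the triangle where $y\le a/(4\beta)$ contributes at least $ca^3/\beta^2$. Hence $\bar L\ge c(\log\beta)^3/\beta^2$.

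The classifier $f=\beta y-\log\beta$ attains this order. So $g_*=r^{-2D}(\log r)^3$. □
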